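\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{geometry}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\giv}{\!\mid\!}
\newcommand{\tO}{\widetilde O}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lp}{\mathsf{p}}
\newcommand{\lvq}{\mathsf{q}}
\newcommand{\lve}{\mathsf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Cohort Shapley for a whole data set in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
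\maketitle

\begin{abstract}
Cohort Shapley (CS) measures variable importance from a table of $n$ subjects
and $d$ variables, without calling a prediction function. Its definition
involves $2^d$ cohorts. In high dimensions it has been replaced by an
integrated gradient surrogate, IGCS, which costs $O(nd)$ for each subject
explained but need not be close to CS. We show that no surrogate is needed.
For any categorical or binned data, the entire $n\times d$ matrix of CS values
can be estimated in time $\tO(nd/\epsilon^2)$, with the absolute errors in
every row summing to at most $\epsilon$ times the range of the response. For
fixed $\epsilon$ this is within logarithmic factors of the cost of reading the
data. A new subject can then be explained in time $\tO(d/\epsilon^2)$. For an
arbitrary notion of similarity, any one subject can be explained in time
$\tO(nd/\epsilon^2)$. No assumption is made about how the data arose. The
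method uses cyclic shifts of one random set of variables. These can be
processed together, and they are never positively correlated, whatever
statistic is computed from them. We also prove a converse. Under the
orthogonal vectors conjecture, explaining all subjects takes essentially
quadratic time in $n$ for every similarity relation that is not an
equivalence.
\end{abstract}

\section{Introduction}

Suppose that we have a table of predictors $\bsx_i=(x_{i1},\dots,x_{id})$ and
responses $y_i\in\real$ for subjects $i=1,\dots,n$, and we want to know which
variables account for the response of a target subject $t$. The responses
could be outcomes, residuals, or scores from an algorithm that we are not
allowed to run. The cohort Shapley (CS) method of \cite{mase2019} answers this
question from the table alone. It values a set of variables by the mean
response of the subjects who resemble the target on those variables, and it
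reports the Shapley values \citep{shapley1953} of the resulting game. Since it
never invents an input, it can be used to audit a proprietary score
\citep{mase2021}.

The obstacle has been cost. There are $2^d$ sets of variables.
\cite{hama2022} found that Monte Carlo sampling was ineffective on a chemistry
problem with $d=1024$, even with half a million samples per target. They
proposed integrated gradient cohort Shapley (IGCS), which costs $O(nd)$ per
target and quadrature node, and hence $O(n^2d)$ for the whole table. They
showed that the IGCS value function is nearly multilinear on most of the unit
cube when $d\gg\log n$. That does not bound the difference between IGCS and
CS, which can stay fixed as $d\to\infty$ (Section~\ref{sec:accuracy}). The
question behind their work is whether CS itself can be obtained at a cost
like $O(nd)$.

We show that it can, and that for categorical data this cost covers all $n$
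targets together. Let $\phi_t\in\real^d$ hold the CS values for target $t$ and
let $\rho=\max_iy_i-\min_iy_i$. We require an estimate that satisfies
\begin{align}\label{eq:goal}
\Vert\tilde\phi_t-\phi_t\Vert_1
=\sum_{j=1}^d|\tilde\phi_{tj}-\phi_{tj}|\le\epsilon\rho
\end{align}
with high probability. Then the importance of every group of variables is
correct to within $\epsilon\rho$. Writing $\tO$ for bounds that omit
logarithmic factors, our main result (Theorem~\ref{thm:main})
attains~\eqref{eq:goal} at the following costs. One target takes
$\tO(nd/\epsilon^2)$ for any notion of similarity. When similarity means
equality, possibly after binning, all $n$ targets take $\tO(nd/\epsilon^2)$ in
total, and each further target takes $\tO(d/\epsilon^2)$. These bounds hold
for every data set. Theorem~\ref{thm:hard} shows that the restriction in the
second statement cannot be relaxed: under a standard conjecture, equivalence
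relations are the only similarity relations for which all targets can be
explained in time substantially below $n^2$.

The accuracy comes from two facts. First, a cohort shrinks from $n$ subjects
to at least one, so the fractions that it loses along the way sum to at most
$\log n$. We show that the share of this total belonging to any one variable
cannot be concentrated on a narrow range of set sizes. It is then enough to
sample a few sizes $s$, with about $s$ sets of each size. Second, those sets
can be cyclic shifts of a single set, with no increase in variance. The speed
comes from a matching balance. Subjects who agree on $s$ random variables
typically differ in at most about $(d/s)\log n$ places, so the work for $s$
sets is about $d\log n$ per subject, whatever $s$ is.

Section~\ref{sec:rel} discusses earlier work and the tools that we borrow.
Section~\ref{sec:method} gives notation, motivates the
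criterion~\eqref{eq:goal} and defines the estimator.
Section~\ref{sec:variance} bounds its error. Section~\ref{sec:cost} shows how
to compute it and proves the main result. Section~\ref{sec:hard} has the
converse and Section~\ref{sec:conclusion} concludes. Two appendices extend
the results to kernel weighted means and to uniqueness Shapley.

\section{Related Works}\label{sec:rel}

With similarity defined by equality, CS is the conditional expectation Shapley
value for the empirical distribution \citep{sundararajan2020}.
\cite{vandenbroeck2022} prove that exact computation over an empirical
distribution is \#P-hard. \cite{seiler2021} compute a related measure exactly
for all targets at cost $O(nd^22^d)$, using the trees of \cite{moore1998}.
Other approaches estimate the conditional distributions \citep{aas2021} or
train a second model to predict the conditional means \citep{frye2021}. Our
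concern is to compute CS as it is defined.

There is a large literature on estimating Shapley values for a general game.
It includes sampling of permutations \citep{castro2009,mitchell2022}, reuse of
sampled sets across players \citep{kolpaczki2024}, and regression
\citep{lundberg2017,musco2025,fumagalli2026}. These methods economize on
evaluations of the value function. For CS a direct evaluation is a pass over
the data, and every target has its own game. Fast algorithms exist for sums
of product games \citep{mohammadi2026}. The numerator and the denominator of a
cohort mean are such sums, but their ratio is not. Table~\ref{tab:costs}
compares the available options. We are not aware of an earlier method that
attains~\eqref{eq:goal} in nearly linear time on all data sets, even for one
target.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Method & One target & All $n$ targets & Attains~\eqref{eq:goal}\\
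\midrule
Exact enumeration & exponential & exponential & yes\\
Permutation sampling & $nd^2/\epsilon^2$ & $nd^2/\epsilon^2$ & yes\\
IGCS, per quadrature node & $nd$ & $n^2d$ & no\\
This paper & $nd/\epsilon^2$ & $nd/\epsilon^2$ & yes\\
\bottomrule
\end{tabular}
\caption{\label{tab:costs}
Cost bounds for categorical data, omitting logarithmic factors. The entries
for permutation sampling are for the direct implementation described in
Section~\ref{sec:accuracy}.}
\end{table}

Several of our tools have precedents. The closest is circulant MinHash.
\cite{li2021} show that cyclic shifts of one permutation, after a random
relabeling, estimate Jaccard similarity with less variance than independent
permutations do. Our Lemma~\ref{lem:shift} is a statement of that kind for
every function of a random set. Negatively correlated samples
\citep{illes2019} and Latin squares \citep{yang2024} have been used to
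estimate Shapley values, and our distribution of set sizes is close to the
kernel SHAP weighting of \cite{lundberg2017}. Cohorts for a random set of
variables are the hash buckets of \cite{indyk1998}, and \cite{charikar2017}
estimate kernel densities by sampling from such buckets. Fingerprints for all
shifts of a pattern are computed by convolution in \cite{kalai2002} and
\cite{andoni2006}. We compare rows by the block naming method of
\cite{karp1972}. Like \cite{moore1998}, we omit one level from each table of
counts and recover it by subtraction.

\section{Notation, Background and the Method}\label{sec:method}

We assume $n,d\ge2$, and write $[d]=\{1,\dots,d\}$ and $u+j=u\cup\{j\}$.
Logarithms are natural,
$$
\ell=1+\log n\quad\text{and}\quad H_d=\sum_{k=1}^d\frac1k\le1+\log d.
$$
The notation $\tO$ hides a fixed power of $\log(nd)$, or of $\log(nd/\delta)$
when a failure probability $\delta$ is specified. We charge one unit for an
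arithmetic operation on responses or on integers of $O(\log(nd))$ bits, for a
random draw, and for one test of similarity.

We use $\e_s$ and $\Pr_s$ when $u$ is uniformly distributed over the subsets
of $[d]$ of size $s$. For any fixed $J\subseteq[d]$, examining its elements
one at a time gives
\begin{align}\label{eq:avoid}
{\Pr}_s(u\cap J=\emptyset)\le(1-s/d)^{|J|}\le\exp(-s|J|/d).
\end{align}

\subsection{Shapley Value and CS}

Fix a target $t$, which we omit from the notation until it is needed. As in
\cite{hama2022}, let $J_i$ be the set of variables on which subject $i$ is not
similar to the target. These sets are arbitrary, except that $J_t=\emptyset$.
The cohort for $u\subseteq[d]$, its size and its mean are
$$
C_u=\{i\in[n]\mid J_i\cap u=\emptyset\},\qquad N_u=|C_u|
\quad\text{and}\quad \nu(u)=\frac1{N_u}\sum_{i\in C_u}y_i.
$$
We call the data categorical when $J_i=\{j\mid x_{ij}\ne x_{tj}\}$ for all $i$
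and $t$. This includes real variables that have been binned. There is no
limit on the number of levels.

For a function $g$ on subsets of $[d]$, define
$$
\langle g\rangle=\sum_{s=0}^{d-1}\frac{\e_s(g(u))}{d-s}.
$$
If $g(u)=0$ whenever $j\in u$, then $\langle g\rangle$ is the expected value
of $g$ at the set of variables preceding $j$ in a uniformly random ordering.
Indeed, each $u\not\ni j$ of size $s$ is that set with probability
$1/\bigl((d-s)\binom ds\bigr)$. The CS value of variable $j$ is
$\phi_j=\langle\nu(j\giv\cdot)\rangle$, where $\nu(j\giv u)=\nu(u+j)-\nu(u)$.

We split this increment into two factors. Let
$$
b_j(u)=1-N_{u+j}/N_u
$$
be the fraction of the cohort that variable $j$ removes. Let $\Delta_j(u)$ be
the mean response in $C_{u+j}$ minus the mean response in
$C_u\setminus C_{u+j}$, with $\Delta_j(u)=0$ if nobody is removed. Then
$\nu(j\giv u)=b_j(u)\Delta_j(u)$ and $|\Delta_j(u)|\le\rho$. We will use the
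three quantities
\begin{align}\label{eq:three}
a_j=\langle b_j\rangle,\qquad
\phi_j=\langle b_j\Delta_j\rangle\quad\text{and}\quad
v_j=\langle b_j\Delta_j^2\rangle .
\end{align}
They satisfy $|\phi_j|\le\rho a_j$ and $v_j\le\rho^2a_j$.
Lemma~\ref{lem:cohort} shows that $\sum_ja_j\le\log n$.

\subsection{Accuracy in High Dimensions}\label{sec:accuracy}

CS values can be spread over many variables. Take $n=2$, with response $1$ for
the target and $0$ for a subject who differs from it on every variable. Then
every $\phi_j=1/(2d)$. For large $d$, the zero vector has small error in both
the maximum norm and the Euclidean norm. This is why we use the $\ell_1$ norm
in~\eqref{eq:goal}.

In the same example, a random ordering gives all the credit to its first
variable, so permutation sampling needs a number of orderings proportional to
$d$. In general, the increment for $j$ in a random ordering has mean square at
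most $\rho^2a_j$. The average over $R$ orderings therefore has mean squared
$\ell_1$ error at most $\rho^2d\log(n)/R$. One ordering can be processed at
cost $O(nd)$ by refining on one variable at a time, and for categorical data
this serves all targets. That gives the entries in Table~\ref{tab:costs}.
Stopping once the cohort can shrink no further is a large saving if every
subject is far from the target, but it is not enough when there are neighbors
at many distances.

IGCS does not attain~\eqref{eq:goal}, even for $n=3$. Let $d$ be even, with
$t=1$, $(y_1,y_2,y_3)=(1,0,0)$, $J_2=[d/2]$ and $J_3=[d]$. The last $d/2$
variables change the cohort only if one of them comes first, so their CS
values sum to $\frac12(\frac12-\frac13)=\frac1{12}$. IGCS integrates the
gradient of
$$
\frac1{1+w+ww'},\quad\text{where}\quad
w=\prod_{j\le d/2}(1-z_j)\quad\text{and}\quad w'=\prod_{j>d/2}(1-z_j),
$$
along the diagonal of $[0,1]^d$. There $w=w'$, so the same variables receive
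$$
\int_0^1\frac{w}{(1+w+w^2)^2}\rd w=\frac13-\frac{\pi}{9\sqrt3}\approx0.132 .
$$
By symmetry, each of them is overstated by about $58\%$, however large $d$ is.

\subsection{Cyclic Sweeps for Cohort Shapley}\label{sec:sweep}

A variable on which all subjects are similar affects no cohort. By the
description in terms of random orderings, appending such variables leaves the
quantities in~\eqref{eq:three} unchanged. We may therefore assume that $d$ is
prime, at the price of at most doubling it. We do so whenever we use the
following procedure, which we call a \emph{sweep}.

\begin{enumerate}
\item Draw $s\in\{0,\dots,d-1\}$ with probability
$$
p_s=\frac1{c\,(s+1)(d-s)},\quad\text{where}\quad
c=\sum_{k=0}^{d-1}\frac1{(k+1)(d-k)}=\frac{2H_d}{d+1}.
$$
\item Arrange the variables around a circle in uniformly random order
$j(0),\dots,j(d-1)$, with positions taken modulo $d$. Independently draw a
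uniformly random set $U$ of $s$ positions. For $r=0,\dots,s$, put
$$
u_r=\{j(k+r)\mid k\in U\}.
$$
\item For each $r$, independently draw a subject $I_r$ uniformly from the
cohort $C_{u_r}$.
\item For $j\in[d]$, return
\begin{align}\label{eq:sweep}
\hat\phi_j=c\sum_{r=0}^s1\{j\in J_{I_r}\}\,\Delta_j(u_r).
\end{align}
\end{enumerate}

The purpose of step 3 is to make the update sparse. For each set $u_r$, we
need $\Delta_j(u_r)$ only for the variables on which one member of the cohort
differs from the target.

\section{Accuracy of a Sweep}\label{sec:variance}

In this section we show that the number of sweeps needed for~\eqref{eq:goal}
grows only logarithmically in $d$. We begin with three properties of cohorts.
The second says that no set size contributes much more than its share to
$a_j$. The third will control the cost in Section~\ref{sec:cost}.

\begin{lemma}\label{lem:cohort}
For any sets $J_1,\dots,J_n$ with $J_t=\emptyset$, any $j\in[d]$ and any
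$0\le s<d$,
\begin{align}
\sum_{k=1}^da_k&\le\log n,\label{eq:total}\\
(s+1)\,\e_s(b_j(u))&\le d\,\ell\,a_j,\quad\text{and}\label{eq:spread}\\
(s+1)\,\e_s\Bigl(\max_{i\in C_u}|J_i|\Bigr)&\le2d\,\ell.\label{eq:radius}
\end{align}
\end{lemma}

\begin{proof}
Put the variables in uniformly random order and let $u(s)$ contain the first
$s$ of them. Using $1-z\le\log(1/z)$,
$$
\sum_{k=1}^da_k
=\e\sum_{s=0}^{d-1}\Bigl(1-\frac{N_{u(s+1)}}{N_{u(s)}}\Bigr)
\le\log\frac{N_\emptyset}{N_{[d]}}\le\log n .
$$

A subject $i$ with $J_i\ne\emptyset$ leaves the cohort when the first element
of $J_i$ arrives. Let $M_i$ be the size of the cohort just before that, and
let $\kappa_i=\e(1/M_i)\ge1/n$. The earlier variables determine $M_i$, and
given those variables the first element of $J_i$ is uniform on $J_i$.
Therefore
\begin{align}\label{eq:kappa}
a_j=\sum_{i:j\in J_i}\e\Bigl(\frac{1\{j\text{ is first in }J_i\}}{M_i}\Bigr)
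=\sum_{i:j\in J_i}\frac{\kappa_i}{|J_i|}.
\end{align}
We also have
$$
\e_s(b_j(u))=\sum_{i:j\in J_i}w_i,\quad\text{where}\quad
w_i=\e\Bigl(\frac{1\{i\in C_{u(s)}\}}{N_{u(s)}}\Bigr).
$$
Fix $i$ in this sum and write $z=s|J_i|/d$. If $i$ is still in the cohort
after $s$ steps, then $N_{u(s)}\ge M_i$, and so $w_i\le\kappa_i$. Also
$w_i\le e^{-z}$ by~\eqref{eq:avoid}, since $N_{u(s)}\ge1$. If $z\le\log n$,
the first bound gives $(1+z)w_i\le\ell\kappa_i$. If $z>\log n$, the second
gives $(1+z)w_i\le\ell/n\le\ell\kappa_i$, because $(1+z)e^{-z}$ decreases for
$z\ge0$. Finally $s+1\le(1+z)d/|J_i|$, so in both cases
$$
(s+1)w_i\le d\,\ell\,\kappa_i/|J_i|.
$$
Summing over $i$ and using~\eqref{eq:kappa} proves~\eqref{eq:spread}.

Equation~\eqref{eq:radius} is clear for $s=0$. For $s\ge1$, a union bound
with~\eqref{eq:avoid} gives
$$
\e_s\Bigl(\max_{i\in C_u}|J_i|\Bigr)
\le\int_0^\infty\min\bigl(1,ne^{-sm/d}\bigr)\rd m=\frac{d\,\ell}s,
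$$
and $s+1\le2s$.
\end{proof}

The sets $u_0,\dots,u_s$ are strongly dependent. The next lemma shows that
this does no harm to the variance.

\begin{lemma}\label{lem:shift}
Let $d$ be prime, fix $s$, and draw $u_0,\dots,u_s$ as in step 2. Then each
$u_r$ is a uniformly random set of size $s$, and for every real function $g$
and $r\ne r'$,
$$
\e\bigl(g(u_r)g(u_{r'})\bigr)\le\bigl(\e_s(g(u))\bigr)^2 .
$$
\end{lemma}

\begin{proof}
Given the arrangement of the variables, $u_r$ is uniform. So it is uniform and
independent of the arrangement. We have $u_{r'}=\tau(u_r)$, where the
permutation $\tau$ sends $j(k)$ to $j(k+r'-r)$. Because $d$ is prime and
$0<|r'-r|<d$, this permutation is a single cycle of length $d$. Its
distribution is invariant under relabeling of the variables, so it is uniform
over all such cycles. Hence
$$
\e\bigl(g(u_r)g(u_{r'})\bigr)=\e_s\bigl(g(u)(Ag)(u)\bigr),
\quad\text{where}\quad (Ag)(u)=\e_\tau\bigl(g(\tau(u))\bigr).
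$$

We use the following standard case of Young's rule; see \cite{james1978} or
\cite{diaconis1988}. The functions on sets of size $s$ form an orthogonal
direct sum of absolutely irreducible representations
$V_0,\dots,V_{\min(s,d-s)}$ of the symmetric group. The space $V_0$ consists
of the constants. The character of $V_k$ is $\chi_k=F_k-F_{k-1}$, where
$F_k(\tau)$ counts the sets of size $k$ that $\tau$ maps to themselves, and
$F_{-1}=0$.

The operator $A$ is an average over a conjugacy class. By Schur's lemma it
acts on $V_k$ as multiplication by $\chi_k(\tau)/\dim V_k$. A cycle of length
$d$ has $F_0=1$ and $F_k=0$ for $0<k<d$. The multiplier is therefore $1$ on
$V_0$, it is $-1/(d-1)$ on $V_1$, and it is $0$ on every other $V_k$. If $g_1$
is the projection of $g$ on $V_1$, then
$$
\e_s(g\,Ag)=(\e_s(g))^2-\frac{\e_s(g_1^2)}{d-1}\le(\e_s(g))^2 .
$$
\end{proof}

\begin{theorem}\label{thm:variance}
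For any data and any notion of similarity, the estimate~\eqref{eq:sweep}
satisfies
\begin{align}\label{eq:second}
\e(\hat\phi_j)=\phi_j\quad\text{and}\quad
\e(\hat\phi_j^2)\le2H_d\,v_j\Bigl(\ell a_j+\frac1d\Bigr).
\end{align}
If $\bar\phi$ is the average of $R$ independent sweeps, then
\begin{align}\label{eq:l1}
\e\bigl(\Vert\bar\phi-\phi\Vert_1^2\bigr)
\le\frac{2H_d\,\ell^2}R\sum_{j=1}^dv_j
\le\frac{2H_d\,\ell^3\rho^2}R .
\end{align}
\end{theorem}

\begin{proof}
Let $Z_r=1\{j\in J_{I_r}\}\Delta_j(u_r)$. Given the sets $u_0,\dots,u_s$, the
$Z_r$ are independent, and $j\in J_{I_r}$ has probability $b_j(u_r)$. Since
$c\,p_s(s+1)=1/(d-s)$,
$$
\e(\hat\phi_j)=c\sum_{s=0}^{d-1}p_s(s+1)\e_s(b_j\Delta_j)=\phi_j .
$$
For $r\ne r'$, Lemma~\ref{lem:shift} with $g=b_j\Delta_j$, followed by the
Cauchy--Schwarz inequality, gives
$$
\e(Z_rZ_{r'}\giv s)\le\bigl(\e_s(b_j\Delta_j)\bigr)^2
\le\e_s(b_j)\,\e_s(b_j\Delta_j^2).
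$$
Also $\e(Z_r^2\giv s)=\e_s(b_j\Delta_j^2)$. Then by~\eqref{eq:spread},
$$
\e(\hat\phi_j^2)
\le c^2\sum_{s=0}^{d-1}p_s(s+1)\,\e_s(b_j\Delta_j^2)\bigl(1+s\,\e_s(b_j)\bigr)
\le c\,v_j(1+d\,\ell a_j).
$$
This proves~\eqref{eq:second}, because $c\le2H_d/d$.

Now let $\omega_j=\ell a_j+1/d$. By~\eqref{eq:total},
$\sum_j\omega_j\le\ell(\ell-1)+1\le\ell^2$. Using Cauchy--Schwarz again,
$$
\e\bigl(\Vert\bar\phi-\phi\Vert_1^2\bigr)
\le\Bigl(\sum_j\omega_j\Bigr)\sum_j\frac{\mathrm{Var}(\hat\phi_j)}{R\,\omega_j}
\le\frac{2H_d\,\ell^2}R\sum_jv_j .
$$
The last bound in~\eqref{eq:l1} follows from $v_j\le\rho^2a_j$
and~\eqref{eq:total}.
\end{proof}

Taking a median of means gives a bound for every entry of the CS matrix.

\begin{corollary}\label{cor:median}
Let $0<\epsilon,\delta<1$. Run $G=\lceil8\log(nd/\delta)\rceil$ groups of
$\lceil8H_d\ell^3/\epsilon^2\rceil$ independent sweeps, and let
$\tilde\phi_{tj}$ be the median of the $G$ group averages for target $t$ and
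variable $j$. Different targets may share steps 1 and 2 of each sweep. With
probability at least $1-\delta$,
\begin{align}\label{eq:entrywise}
|\tilde\phi_{tj}-\phi_{tj}|\le\frac{\epsilon\rho}\ell\Bigl(a_{tj}+\frac1d\Bigr)
\quad\text{for all $t\in[n]$ and $j\in[d]$,}
\end{align}
and then~\eqref{eq:goal} holds for all $t$.
\end{corollary}

\begin{proof}
By~\eqref{eq:second}, one sweep has variance at most
$2H_d\ell\rho^2(a_{tj}+1/d)^2$. By Chebyshev's inequality, a group average
violates the bound in~\eqref{eq:entrywise} with probability at most $1/4$. By
Hoeffding's inequality, the median violates it with probability at most
$e^{-G/8}\le\delta/(nd)$. A union bound gives~\eqref{eq:entrywise}. Summing
over $j$ and using~\eqref{eq:total} gives~\eqref{eq:goal}.
\end{proof}

The range $\rho$ is a poor scale when the response has outliers. For
categorical data it can be replaced by the standard deviation, if we average
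over targets.

\begin{corollary}\label{cor:sd}
For categorical data, let $\sigma^2=(1/n)\sum_i(y_i-\bar y)^2$. Then the
average of $R$ sweeps satisfies
$$
\frac1n\sum_{t=1}^n\e\bigl(\Vert\bar\phi_t-\phi_t\Vert_1^2\bigr)
\le\frac{8H_d\,\ell^3\sigma^2}R .
$$
\end{corollary}

\begin{proof}
Fix $u$ and $j$. The cohorts for $u$ partition $[n]$, and variable $j$ splits
each such cohort $C$ into parts $C'$. All targets $t\in C'$ have the same
$b_{tj}(u)=|C\setminus C'|/|C|$ and the same $\Delta_{tj}(u)$. By Jensen's
inequality,
$$
\sum_{t\in C'}b_{tj}(u)\Delta_{tj}(u)^2
\le\frac1{|C|}\sum_{t\in C'}\sum_{i\in C\setminus C'}(y_t-y_i)^2 .
$$
Sum this over all $C'$ and $C$. The pairs $(t,i)$ and $(i,t)$ appear with the
same weight, and $(y_t-y_i)^2\le2(y_t-\bar y)^2+2(y_i-\bar y)^2$. Therefore
$$
\sum_{t=1}^nb_{tj}(u)\Delta_{tj}(u)^2\le4\sum_{t=1}^nb_{tj}(u)(y_t-\bar y)^2 .
$$
Applying $\langle\cdot\rangle$, summing over $j$ and using~\eqref{eq:total}
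gives $\sum_{t,j}v_{tj}\le4n\sigma^2\log n$. Now use the first bound
in~\eqref{eq:l1}.
\end{proof}

\begin{remark}
The components of $\bar\phi$ need not sum to $\nu([d])-\nu(\emptyset)$.
Dividing the discrepancy equally among them restores this efficiency property.
The result is still unbiased, and its $\ell_1$ error is at most doubled.
\end{remark}

\section{Cost of a Sweep}\label{sec:cost}

A sweep involves $s+1$ cohorts, each defined by $s$ variables, and $s$ may be
close to $d$. A direct computation could then cost $nd^2$. We remove a factor
of $d$, first for one target and then for all targets at once.

\subsection{One Target}

\begin{theorem}\label{thm:one}
For any notion of similarity, a sweep for one target has expected cost
$O(nd)$.
\end{theorem}

\begin{proof}
Form the lists $J_i$ at cost $O(nd)$. Steps 1 and 2 cost $O(d)$ if we store
only the arrangement, its inverse and the indicator of $U$. We can then test
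whether $j\in u_r$ in constant time.

For each $r$ and $i$, read the list $J_i$ until an element of $u_r$ is found.
If none is found then $i\in C_{u_r}$. For $s\ge1$, the expected number of
entries read is at most $\sum_{k\ge0}(1-s/d)^k=d/s$ by~\eqref{eq:avoid}. For
$s=0$ it is at most $d$. All $s+1$ cohorts are therefore found at expected
cost $O(nd)$.

The lists of the members of $C_{u_r}$ were read to the end. Reading them once
more gives, for each $j$ that occurs in them, the number and the total
response of the members that $j$ removes. These determine $\Delta_j(u_r)$ for
every $j\in J_{I_r}$.
\end{proof}

Thus an unbiased estimate of all $d$ CS values has the same order of cost as
one gradient evaluation in IGCS.

\subsection{All Targets}

Now let the data be categorical, with the levels of each variable coded by
integers in $[n]$. For each set $u_r$, the cohorts of the $n$ targets
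partition the subjects into \emph{cells}. All targets will share steps 1 and 2
of the sweep. We build the cells by inserting the subjects one at a time.

\begin{theorem}\label{thm:all}
For categorical data there is a data structure for one sweep with these
properties. Inserting any one subject has expected cost $\tO(d)$. Once the
subjects have been inserted, computing the vector~\eqref{eq:sweep} for any one
target has expected cost $\tO(d)$.
\end{theorem}

\begin{proof}
All dictionaries below are balanced search trees, so that each access costs
$O(\log(nd))$. Write $D(i,i')=\{j\mid x_{ij}\ne x_{i'j}\}$.

\smallskip\noindent\emph{Comparing two subjects.}
Fix a balanced binary tree whose leaves are the variables. When a subject $i$
is inserted, we give it a name at every node. Its name at leaf $j$ is
$x_{ij}$. Each internal node has a dictionary that assigns a new integer to
each new pair of names from its two children. This takes $O(d)$ accesses. Two
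subjects have the same name at a node if and only if they agree on all the
variables below it. Descending only into nodes where their names differ, we
can list $D(i,i')$ at cost $O((1+|D(i,i')|)\log d)$.

\smallskip\noindent\emph{Finding the cells.}
Draw integers $\xi_k$ for $k\in U$, independently and uniformly from $[nd]$,
and put $\xi_k=0$ at the other positions. The fingerprint of subject $i$ for
the set $u_r$ is
$$
h_r(i)=\sum_{k=0}^{d-1}\xi_k\,x_{i,j(k+r)} .
$$
As a function of $r$, this is a cyclic correlation of two sequences of $d$
integers with $O(\log(nd))$ bits. One fast integer convolution computes it
exactly for all $r$, at cost $\tO(d)$. Subjects in the same cell of $u_r$ have
the same fingerprint. If $i$ and $i'$ are in different cells, then some
$\xi_k$ with $k\in U$ has a nonzero coefficient in $h_r(i)-h_r(i')$, and so
their fingerprints agree with probability at most $1/(nd)$.

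Call the first subject placed in a cell its reference subject $o$. For each
$r$, a dictionary maps a fingerprint to the list of cells that have it. To
place subject $i$, we take each cell listed under $h_r(i)$, compute $D(i,o)$
and check whether it avoids $u_r$. If no cell passes this check, then $i$
starts a new one. The cells are therefore always correct. Over all $r$, the
expected number of failed checks for $i$ is at most $(s+1)n/(nd)\le1$, and
each of them costs $O(d\log d)$.

\smallskip\noindent\emph{Summarizing a cell.}
Each cell stores an array of its members, their number and their total
response. Each member keeps a pointer to the cell. The cell also has a
dictionary with two kinds of entries. For a level $x\ne x_{oj}$, entry $(j,x)$
holds the number and total response of the members with $x_{ij}=x$. Entry
$(j,*)$ holds the same two numbers for the members with $x_{ij}\ne x_{oj}$.
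Missing entries count as zero. Adding subject $i$ changes $2|D(i,o)|$ entries.

For a target $t$ in the cell, we need the size and total response of
$C_{u_r+j}$. If $x_{tj}\ne x_{oj}$, they are in entry $(j,x_{tj})$. Otherwise
they are the totals for the cell minus entry $(j,*)$. Either way, one access
yields $\Delta_{tj}(u_r)$. To compute term $r$ of~\eqref{eq:sweep}, we draw
$I_r$ from the array, list $D(t,I_r)$ and make one access for each variable
listed.

\smallskip\noindent\emph{Total cost.}
Consider any subject $t$. Apart from terms of expected size $\tO(d)$ already
counted, the cost of inserting $t$, or of explaining $t$, is at most a
logarithmic factor times
$$
\sum_{r=0}^s\Bigl(1+\max_{i\in C_{u_r}}|D(t,i)|\Bigr),
$$
where $C_{u_r}$ is the cohort of target $t$ in the full data set. This holds
because both $o$ and $I_r$ belong to that cohort. Each $u_r$ is a uniformly
random set of size $s$, so by~\eqref{eq:radius} the sum has expectation at
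most $d+2d\,\ell$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\epsilon,\delta<1$. In each case below, a randomized algorithm
attains~\eqref{eq:goal} with probability at least $1-\delta$, on every data
set of the stated kind.
\begin{enumerate}
\item[(a)] For any notion of similarity, one target is explained at expected
cost $\tO(nd/\epsilon^2)$.
\item[(b)] For categorical data, all $n$ targets are explained simultaneously
at expected total cost $\tO(nd/\epsilon^2)$.
\item[(c)] For categorical data, after preprocessing of expected cost
$\tO(nd/\epsilon^2)$, a new subject $(\bsx,y)$ is explained at expected cost
$\tO(d/\epsilon^2)$.
\end{enumerate}
In (c), the CS values and $\rho$ refer to the data set with the new subject
appended, and that subject is chosen independently of the algorithm's random
numbers.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:median} uses $\tO(1/\epsilon^2)$ sweeps. Part (a) follows
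from Theorem~\ref{thm:one} and part (b) from Theorem~\ref{thm:all}. For (c),
set the parameters for $n+1$ subjects and keep the data structure of every
sweep. Insert the new subject in each of them and explain it. The insertions
can then be undone at the same cost.
\end{proof}

\begin{remark}
The factor $nd$ cannot be improved. In (b) it is the size of the output. For
(a), let the target have response $0$, and let each other subject have
response $1$ and one dissimilar variable, chosen independently at random.
Erasing the dissimilarity of one random subject raises $\sum_j\phi_j$ by
$1/2$. An algorithm that reads $q$ entries finds at most $4q/d$
dissimilarities on average: each of its first $\lceil d/2\rceil$ reads in a
row succeeds with probability at most $2/d$, and at most $2q/d$ rows get more
reads than that. So it notices the erasure with probability at most
$4q/((n-1)d)$. For $\epsilon<1/4$ and $\delta\le1/3$, it must therefore read
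$\Omega(nd)$ entries.
\end{remark}

\section{Similarity That Is Not an Equivalence}\label{sec:hard}

For a real variable, one can either form bins or declare two values similar
when they are within some distance of each other. \cite{hama2022} use the
second rule for their physics data. That rule is not transitive, even on three
levels. Here we show that this changes the cost of explaining a whole data
set.

The orthogonal vectors (OV) problem is to decide, given two lists of $m$
vectors in $\{0,1\}^L$, whether some vector in the first list has inner
product zero with some vector in the second. The OV conjecture says that for
no $\gamma>0$ can a randomized algorithm do this in time
$m^{2-\gamma}L^{O(1)}$. It follows from the randomized strong exponential time
hypothesis by the reduction of \cite{williams2005}.

\begin{theorem}\label{thm:hard}
Fix a reflexive relation on a finite set of levels that is not an equivalence
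relation, and use it as the similarity for every variable. Suppose that for
responses in $\{0,1\}$ an algorithm estimates $\phi_{t1}$ to within $1/8$ for
all $t\in[n]$, with probability at least $2/3$, in time
$n^{2-\gamma}d^{O(1)}$ for some $0<\gamma\le1$. Then the OV conjecture is
false.
\end{theorem}

\begin{proof}
Write $\la\to\lb$ when level $\lb$ is similar to a target's level $\la$. There
are levels, not necessarily distinct, with
$$
\la\to\lb,\qquad\la\to\lc\quad\text{and}\quad\lb\not\to\lc .
$$
Otherwise $\la\to\lb$ and $\la\to\lc$ would always imply $\lb\to\lc$. Taking
$\lc=\la$ would give symmetry, and then transitivity would follow. The same
argument for the reversed relation gives levels with
$$
\lp\to\lve,\qquad\lvq\to\lve\quad\text{and}\quad\lp\not\to\lvq .
$$

Given an OV instance, form $n=2m$ subjects. Each vector $\alpha$ in the first
list gives a subject of type 0, with response $0$. Each vector $\beta$ in the
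second gives a subject of type 1, with response $1$. There are three kinds of
variables.
\begin{enumerate}
\item Variable 1 equals $\lb$ for type 0 and $\lc$ for type 1.
\item For each $k\in[L]$ there is one variable. For type 0 it equals $\lb$ if
$\alpha_k=1$ and $\la$ otherwise. For type 1 it equals $\lc$ if $\beta_k=1$
and $\lb$ otherwise. On this variable, $\beta$ is dissimilar to the target
$\alpha$ exactly when $\alpha_k=\beta_k=1$.
\item Number the type 0 subjects in binary. Each digit gets two variables,
equal to $(\lp,\lvq)$ for a zero and $(\lvq,\lp)$ for a one. Type 1 subjects
have $\lve$ throughout. For a type 0 target, every type 1 subject is similar
on all of these variables, while every other type 0 subject is dissimilar on
at least one.
\end{enumerate}
Replace each variable except the first by $K=\lceil8\ell\rceil$ copies. Then
$d=O((L+\log n)\log n)$.

Fix a type 0 target $t$, and let $B$ be the set of type 1 subjects orthogonal
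to it. Subjects in $B$ have $J_i=\{1\}$. Every subject outside $B\cup\{t\}$
has $|J_i\setminus\{1\}|\ge K$. Let $u$ contain the variables that precede
variable 1 in a random ordering. Variable 1 removes all type 1 subjects, so
$\nu(u\cup\{1\})=0$ and $-\phi_{t1}=\e(\nu(u))$.

Generate the ordering from independent uniform arrival times in $[0,1]$. Given
that variable 1 arrives at time $z$, the others belong to $u$ independently
with probability $z$. Hence
$$
\Pr\bigl(C_u\ne B\cup\{t\}\bigr)\le\int_0^1\min(1,ne^{-Kz})\rd z
\le\frac\ell K\le\frac18 .
$$
The mean response over $B\cup\{t\}$ is $|B|/(|B|+1)$. So
$-\phi_{t1}\le2/16$ if $B$ is empty, and $-\phi_{t1}\ge7/16$ otherwise.
Estimates with error at most $2/16$ distinguish these cases for every $t$.
That solves the OV instance in time $m^{2-\gamma/2}L^{O(1)}$.
\end{proof}

\begin{remark}
Under the OV conjecture, the exponent of $n$ in the cost of explaining all
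targets to a small fixed accuracy is now determined for every finite
similarity relation, among algorithms polynomial in $d$. It is $1$ for an
equivalence relation, by Theorem~\ref{thm:main}(b) applied to the class
labels. For every other relation it is $2$, and it is attained by applying
Theorem~\ref{thm:main}(a) to each target.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Cohort Shapley does not have to be replaced by another measure in order to
scale to high dimensions. To any fixed accuracy in $\ell_1$, and up to
logarithmic factors, it costs no more than IGCS for one target. For
categorical data it costs less by a factor of $n$ when all targets are wanted,
and the time to explain a new subject depends on $n$ only through logarithms.
The choice between bins and distance thresholds has a computational
consequence, since only bins allow this saving in the worst case.

Our results are theoretical, and we have not run experiments. We have not
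optimized the logarithmic factors, which are substantial at moderate $n$ and
$d$, and we do not know whether the factor $1/\epsilon^2$ is necessary. The
guarantees concern the CS values of the data at hand. How well those values
estimate a population quantity is a separate question.

\appendix

\section{Kernel Weighted Means}\label{app:kernel}

The result for one target extends to graded similarities $S_{ij}\in[0,1]$ with
$S_{tj}=1$. Define
\begin{align}\label{eq:kernel}
W_i(u)=\prod_{j\in u}S_{ij},\qquad N_u=\sum_{i=1}^nW_i(u)
\quad\text{and}\quad\nu(u)=\frac1{N_u}\sum_{i=1}^nW_i(u)y_i .
\end{align}
This is a kernel regression on the variables in $u$, using any product kernel
that peaks at the target. A Gaussian kernel with one bandwidth per variable is
an example.

\begin{theorem}\label{thm:kernel}
For the value function~\eqref{eq:kernel} there is a sweep that satisfies
Theorem~\ref{thm:variance} and uses an expected $O(nd\log(nd))$ operations on
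real numbers, counting exponentials and logarithms. Hence
Theorem~\ref{thm:main}(a) holds for this value function.
\end{theorem}

\begin{proof}
Split subject $i$ into pieces $(i,J)$ for $J\subseteq[d]$. A piece has
response $y_i$, dissimilarity set $J$ and weight
$\prod_{j\in J}(1-S_{ij})\prod_{j\notin J}S_{ij}$. The pieces of $i$ with
$J\cap u=\emptyset$ have total weight $W_i(u)$. So~\eqref{eq:kernel} is a
weighted cohort mean over pieces. The proofs of~\eqref{eq:total}
and~\eqref{eq:spread} apply with the sums over subjects replaced by weighted
sums over pieces, because $N_u$ is still nonincreasing in $u$ and lies in
$[1,n]$. In step 3 of the sweep, draw a piece from the cohort with probability
proportional to its weight. The proof of Theorem~\ref{thm:variance} is then
unchanged.

It remains to do this without listing the pieces. For each $i$, two cyclic
correlations give $W_i(u_r)$ for all $r$. One counts the $j\in u_r$ with
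$S_{ij}=0$, and the other sums $\log S_{ij}$ over the remaining $j\in u_r$.
The total cost is $O(nd\log d)$. To draw a piece, first draw a subject $I$
with probability $W_i(u_r)/N_{u_r}$, at cost $O(n)$. Next select each
$j\in[d]$ independently with probability $1-S_{Ij}$, and discard the selected
variables that are in $u_r$. The selection costs $O(\log d)$ per selected
variable, plus $O(\log d)$. For this we store the list of $j$ with $S_{ij}=0$
and the partial sums of $-\log S_{ij}$ over the other $j$, and we jump from one
selected variable to the next by an exponential draw and a binary search. Each
required $\Delta_j(u_r)$ is a difference of two weighted means and costs
$O(n)$.

Given $I=i$, the expected number of selected variables is
$m_i=\sum_j(1-S_{ij})$. Maclaurin's inequality gives
$\e_s(W_i(u))\le(1-m_i/d)^s$. Since $N_u\ge1$, it follows that
$\Pr(m_I>m\giv s)\le\min(1,ne^{-sm/d})$. As in the proof
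of~\eqref{eq:radius}, $(s+1)\e(m_I\giv s)\le2d\,\ell$. The expected cost of
all the draws and updates is therefore $O(d\,\ell(n+\log d))$, which is
$O(nd\log(nd))$.
\end{proof}

\section{Uniqueness Shapley and Squared CS}\label{app:other}

The proofs of Theorem~\ref{thm:variance} and Corollary~\ref{cor:median} use
only the factorization $\nu(j\giv u)=b_j(u)\Delta_j(u)$ and a bound on
$|\Delta_j(u)|$. The algorithms of Section~\ref{sec:cost} need only that
$\Delta_j(u)$ can be computed from the sizes and total responses of $C_u$ and
$C_{u+j}$. So Theorem~\ref{thm:main} applies to other value functions, with
$\rho$ replaced by that bound.

The uniqueness Shapley measure of \cite{seiler2021} has value function
$\log(n/N_u)$, up to the base of the logarithm. With $z=N_u/N_{u+j}>1$, its
second factor is
$$
\Delta_j(u)=\frac{\log z}{1-1/z}=\log z+\frac{\log z}{z-1}\in[1,\ell].
$$
Its Shapley values $\upsilon_{tj}$ therefore satisfy $\upsilon_{tj}\ge a_{tj}$,
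and~\eqref{eq:entrywise} with $\ell$ in place of $\rho$ gives
$$
|\tilde\upsilon_{tj}-\upsilon_{tj}|\le\epsilon\Bigl(\upsilon_{tj}+\frac1d\Bigr)
\quad\text{for all $t$ and $j$.}
$$
For categorical data, every uniqueness Shapley value above $1/d$ is thus found
to relative error $2\epsilon$, at total cost $\tO(nd/\epsilon^2)$.

The squared version of CS in \cite{mase2019} has value function
$(\nu(u)-\bar y)^2$. Its second factor is the one for CS multiplied by
$\nu(u+j)+\nu(u)-2\bar y$, so Theorem~\ref{thm:main} holds with $2\rho^2$ in
place of $\rho$.

\end{document}
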